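# A short proof of the identifiability of input-output hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hidden Markov models with finitely many states whose transition matrices and emission laws depend on time and on an observed signal. David, Bellot, Le Corff and Lehéricy showed by a spectral method that the joint laws of three consecutive observations and signals determine such a model up to relabelling. We give a short, self-contained proof of their theorem. One linear identity between measures, compared with its own marginal, yields both the number of states and the emission laws. The proof uses no spectral decomposition, no discretization and no uniqueness theorem for tensors. It holds on an arbitrary measurable observation space.

**Keywords:** Hidden Markov model, Identifiability, External signals, Linear independence

## 1 Introduction

In a hidden Markov model (HMM), an unobserved Markov chain $(X_t)_{t\in\mathbb Z}$ selects at each time the law of an observation $Y_t$. The input-output models of [Bengio and Frasconi, 1994] let the transitions of the chain and the emission laws depend on a further observed process $(W_t)_{t\in\mathbb Z}$. The main theorem of [David et al., 2024] states that these models are identifiable when the transition matrices are invertible, the emission laws are linearly independent and every state has positive probability.

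Results of this kind have been obtained in two ways. The spectral method, see [Chang, 1996, Hsu et al., 2012, Bonhomme et al., 2016], recovers the parameters from matrices of observed moments. It was adapted to seasonal models in [Touron, 2019] and then to external signals in [David et al., 2024]. The other approach, taken for stationary HMMs in [Gassiat et al., 2016], writes the law of three observations as a sum of product measures. It then applies a theorem of [Allman et al., 2009], which rests on the uniqueness theorem of [Kruskal, 1977] for three-way arrays.

For linearly independent factors, uniqueness of such decompositions goes back to Jennrich and Harshman [Harshman, 1970, Harshman, 1972]. Proofs without eigenvalues are known, see [Elby and Bub, 1994, Kirkpatrick, 2001, Koiran and Oliveira, 2025]. Kirkpatrick's is the closest to the present work.

In this paper, we prove the theorem of [David et al., 2024] directly (Theorem 1). A suitable signed weight on $Y_{t-1}$ has the same effect on $(Y_t,Y_{t+1})$ as conditioning on $X_t=x$. Applying this weight in a competing model gives one identity between measures. Integrating out $Y_t$ shows that the measures on its right-hand side are linearly independent, and a comparison of coefficients then matches the emission laws. We take the grouping by the middle state from [Allman et al., 2009, Gassiat et al., 2016], and the comparison of coefficients is the one in [Kirkpatrick, 2001, Lemma A]. The simplification is that a single marginalization replaces the rest of the tensor argument.

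Section 2 contains the assumptions, the theorem and its complete proof. Section 3 compares this proof with the earlier ones, and Section 4 concludes.

**Notations.** We write $Y_{r:s}$ for $(Y_r,\dots,Y_s)$ and $|\mathsf X|$ for the number of elements of a finite set $\mathsf X$. Finite measures on $(\mathsf Y,\mathcal Y)$ are regarded as real functions on $\mathcal Y$, and spans and linear independence refer to this vector space.

## 2 Identifiability of input-output HMMs

The hidden states lie in a finite set $\mathsf X$, the observations in a measurable space $(\mathsf Y,\mathcal Y)$ and the signals in a space $\mathsf W$, which is the support of each $W_t$. As in [David et al., 2024], conditioning on signal values is defined through balls $B(\cdot,\varepsilon)$ of vanishing radius. That paper also takes $\mathsf Y$ to be Polish, which we do not require. Its four assumptions on the law $\mathbb P$ of $(W_t,X_t,Y_t)_{t\in\mathbb Z}$ read as follows.

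**H1** Whenever $t\in\mathbb Z$, $x\in\mathsf X$ and $A\in\mathcal Y$,

$$
\begin{aligned}
\mathbb P(X_{t+1}=x\mid (X_s)_{s\leqslant t},(W_s)_{s\in\mathbb Z})&=\mathbb P(X_{t+1}=x\mid X_t,W_t,W_{t+1}),\\
\mathbb P(Y_t\in A\mid (X_s)_{s\in\mathbb Z},(W_s)_{s\in\mathbb Z})&=\mathbb P(Y_t\in A\mid X_t,W_t).
\end{aligned}
$$

**H2** There are probability vectors $\pi_{t,w}$ on $\mathsf X$, transition matrices $Q_{t|w,w'}$ on $\mathsf X$ and probability measures $\nu_{t|w,x}$ on $(\mathsf Y,\mathcal Y)$ such that, whenever $t\in\mathbb Z$, $w_{t-1:t+1}\in\mathsf W^3$, $x_{t-1:t+1}\in\mathsf X^3$ and $A\in\mathcal Y^{\otimes3}$,

$$
\begin{aligned}
&\lim_{\varepsilon\to0}\mathbb P\big(X_{t-1:t+1}=x_{t-1:t+1},\,Y_{t-1:t+1}\in A\mid W_{t-1:t+1}\in B(w_{t-1:t+1},\varepsilon)\big)\\
&\quad=\pi_{t-1,w_{t-1}}(x_{t-1})\,Q_{t-1|w_{t-1},w_t}(x_{t-1},x_t)\,Q_{t|w_t,w_{t+1}}(x_t,x_{t+1})\,\Big(\bigotimes_{s=t-1}^{t+1}\nu_{s|w_s,x_s}\Big)(A).
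\end{aligned}\tag{1}
$$

**H3** Each matrix $Q_{t|w,w'}$ is invertible, and each family $(\nu_{t|w,x})_{x\in\mathsf X}$ is linearly independent.

**H4** Each vector $\pi_{t,w}$ has positive entries.

**Theorem 1** ([David et al., 2024, Theorem 1] for Polish $\mathsf Y$). *Let $(\mathsf X,\mathbb P)$ satisfy H1–H4 with parameters $(\pi,Q,\nu)$. Let $(\widetilde{\mathsf X},\widetilde{\mathbb P})$ satisfy H1–H2 with parameters $(\widetilde\pi,\widetilde Q,\widetilde\nu)$, where $|\widetilde{\mathsf X}|\leqslant|\mathsf X|$. Suppose that both models give the same law to $(W_{t-1:t+1},Y_{t-1:t+1})$ for every $t\in\mathbb Z$. Then $|\widetilde{\mathsf X}|=|\mathsf X|$, and there are bijections $\sigma_{t,w}:\mathsf X\to\widetilde{\mathsf X}$ such that, for all $t\in\mathbb Z$, $w,w'\in\mathsf W$ and $x,x'\in\mathsf X$,*

$$
\begin{cases}
\pi_{t,w}(x)=\widetilde\pi_{t,w}(\sigma_{t,w}(x)),\\
Q_{t|w,w'}(x,x')=\widetilde Q_{t|w,w'}(\sigma_{t,w}(x),\sigma_{t+1,w'}(x')),\\
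\nu_{t|w,x}=\widetilde\nu_{t|w,\sigma_{t,w}(x)}.
\end{cases}
$$

*Proof.* Fix $t$ and $w_{t-1:t+1}$, and abbreviate $\pi=\pi_{t-1,w_{t-1}}$, $Q_s=Q_{s|w_s,w_{s+1}}$ and $\nu_{s,x}=\nu_{s|w_s,x}$. For $x\in\mathsf X$, set

$$
\alpha_x=\sum_{u\in\mathsf X}\pi(u)Q_{t-1}(u,x)\,\nu_{t-1,u},\qquad
\beta_x=\sum_{v\in\mathsf X}Q_t(x,v)\,\nu_{t+1,v}.
$$

By H3 and H4, each of the families $(\alpha_x)$ and $(\beta_x)$ is obtained from a linearly independent family by an invertible matrix, and so is linearly independent. Use the same notation with tildes for the second model. The two models give $Y_{t-1:t+1}$ the same conditional law on each ball of signals. Summing (1) over the hidden states therefore gives, for all $A,C\in\mathcal Y$, the equality of measures

$$
\sum_{x\in\mathsf X}\alpha_x(A)\,\nu_{t,x}(C)\,\beta_x
=\sum_{z\in\widetilde{\mathsf X}}\widetilde\alpha_z(A)\,\widetilde\nu_{t,z}(C)\,\widetilde\beta_z.\tag{2}
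$$

*Number of states and emission laws.* The vectors $(\alpha_x(A))_{x\in\mathsf X}$, $A\in\mathcal Y$, span $\mathbb R^{\mathsf X}$, since a nonzero vector orthogonal to all of them would be a linear relation among the $\alpha_x$. For each $x$, write the $x$-th coordinate vector as a finite linear combination of these vectors, and take the same combination of the equations (2). This gives real numbers $c_{xz}$, not depending on $C$, such that

$$
\nu_{t,x}(C)\,\beta_x=\sum_{z\in\widetilde{\mathsf X}}c_{xz}\,\widetilde\nu_{t,z}(C)\,\widetilde\beta_z\qquad(x\in\mathsf X,\ C\in\mathcal Y).\tag{3}
$$

For $C=\mathsf Y$, this reads

$$
\beta_x=\sum_{z\in\widetilde{\mathsf X}}c_{xz}\,\widetilde\beta_z\qquad(x\in\mathsf X).\tag{4}
$$

The span of the $\widetilde\beta_z$ thus has dimension at least $|\mathsf X|$. As $|\widetilde{\mathsf X}|\leqslant|\mathsf X|$, it follows that $|\widetilde{\mathsf X}|=|\mathsf X|$ and that the $\widetilde\beta_z$ are linearly independent. Substituting (4) into the left-hand side of (3) and comparing coefficients gives

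$$
c_{xz}\,\nu_{t,x}=c_{xz}\,\widetilde\nu_{t,z}\qquad(x\in\mathsf X,\ z\in\widetilde{\mathsf X}).\tag{5}
$$

For each $x$, some $c_{xz}$ is nonzero, because $\beta_x\neq0$. Hence each of the $|\mathsf X|$ distinct measures $\nu_{t,x}$ occurs in the list $(\widetilde\nu_{t,z})_z$, which has length $|\mathsf X|$. There is therefore a unique bijection $\sigma:\mathsf X\to\widetilde{\mathsf X}$ with $\nu_{t|w_t,x}=\widetilde\nu_{t|w_t,\sigma(x)}$ for all $x$. This condition involves only $t$ and $w_t$, which were arbitrary, so it defines $\sigma_{t,w}$ for every pair $(t,w)$.

*State probabilities and transitions.* Put $\tau=\sigma_{t-1,w_{t-1}}$ and $\sigma=\sigma_{t,w_t}$. Taking total masses in (2) and using the equality of the emission laws, we get, for all $A,C\in\mathcal Y$,

$$
\sum_{u,x\in\mathsf X}\Big[\pi(u)Q_{t-1}(u,x)-\widetilde\pi(\tau(u))\,\widetilde Q_{t-1}(\tau(u),\sigma(x))\Big]\,\nu_{t-1,u}(A)\,\nu_{t,x}(C)=0.
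$$

Every bracket vanishes, by linear independence first of the $\nu_{t,x}$ and then of the $\nu_{t-1,u}$. Summing the brackets over $x$ gives $\pi(u)=\widetilde\pi(\tau(u))$. This number is positive by H4, and dividing by it gives $Q_{t-1}(u,x)=\widetilde Q_{t-1}(\tau(u),\sigma(x))$. □

## 3 Comparison with earlier proofs

**Spectral proofs.** The argument of [David et al., 2024] selects a sequence of test functions that separates probability measures, which is where the Polish assumption enters. It truncates this sequence and builds four arrays of moments. It then takes a singular value decomposition, forms a commuting family of matrices, finds a combination with distinct eigenvalues and diagonalizes it. Equations (3)–(5) replace all these steps. The more economical version of the method in [Rhodes, 2010, Lemma 1 and Corollary 2] still needs changes of basis, the inversion of a matrix slice and the matching of simultaneous eigenspaces.

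**Proofs through Kruskal's theorem.** The proof in [Gassiat et al., 2016] reaches the stationary form of (2) and then quotes [Allman et al., 2009, Theorem 8]. Written out in full, it includes a reduction from measures to finite arrays and a proof of Kruskal's theorem, such as those of [Rhodes, 2010, Lovitz and Petrov, 2023, Taveira Blomenhofer and Lovitz, 2026]. Neither is needed in Section 2.

**Proofs without eigenvalues.** One could also deduce Theorem 1 from (2) and the short proof of [Kirkpatrick, 2001, Theorem A]. Besides that proof, this route requires three further steps.

1. The theorem assumes independence and non-collinearity conditions on both decompositions. These must first be established for the competing model, which is not assumed to satisfy H3 or H4.
2. It relies on a separate lemma describing when a sum of product vectors is itself a product.
3. It matches all three families of factors up to scalars, which must then be removed.

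The version in [Koiran and Oliveira, 2025] allows an arbitrary competing decomposition, but it also uses auxiliary rank arguments and determines the factors up to scalars.

In Section 2, the substitution $C=\mathsf Y$ takes the place of all three steps. Since every emission law has mass one, (3) and (4) have the same coefficients $c_{xz}$. Equation (4) then supplies both the one independence property needed for the competing model and the expansion to compare with (3). The result (5) is an exact equality of measures, and only the middle factors have to be matched.

## 4 Conclusion

The identifiability theorem of [David et al., 2024] follows from a dimension count and a comparison of coefficients. Its full statement is retained: the parameters may vary arbitrarily with time and with the signal, the competing model may be degenerate or have fewer states, and the relabelling depends only on $(t,w)$. The topological assumption on the observation space is removed.

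The spectral proof keeps one advantage, in that it suggests an estimator based on moments, whereas ours only compares two models. The consistency of the maximum likelihood estimator is a separate result of [David et al., 2024] and is not treated here.

## References

[Allman et al., 2009] Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, 37(6A):3099–3132.

[Bengio and Frasconi, 1994] Bengio, Y. and Frasconi, P. (1994). An input output HMM architecture. *Advances in Neural Information Processing Systems*, 7.

[Bonhomme et al., 2016] Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *The Annals of Statistics*, 44(2):540–563.

[Chang, 1996] Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137(1):51–73.

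[David et al., 2024] David, É., Bellot, J., Le Corff, S., and Lehéricy, L. (2024). Identifiability of discrete input-output hidden Markov models with external signals. *Statistics and Computing*, 34.

[Elby and Bub, 1994] Elby, A. and Bub, J. (1994). Triorthogonal uniqueness theorem and its relevance to the interpretation of quantum mechanics. *Physical Review A*, 49(5):4213–4216.

[Gassiat et al., 2016] Gassiat, É., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26:61–71. Preprint version: arXiv:1306.4657.

[Harshman, 1970] Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16:1–84.

[Harshman, 1972] Harshman, R. A. (1972). Determination and proof of minimum uniqueness conditions for PARAFAC1. *UCLA Working Papers in Phonetics*, 22:111–117.

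[Hsu et al., 2012] Hsu, D., Kakade, S. M., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480.

[Kirkpatrick, 2001] Kirkpatrick, K. A. (2001). Uniqueness of a convex sum of products of projectors. arXiv:quant-ph/0104093.

[Koiran and Oliveira, 2025] Koiran, P. and Oliveira, R. (2025). Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587.

[Kruskal, 1977] Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2):95–138.

[Lovitz and Petrov, 2023] Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11. arXiv:2103.15633.

[Rhodes, 2010] Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432(7):1818–1824. Numbering follows arXiv:0901.1796.

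[Taveira Blomenhofer and Lovitz, 2026] Taveira Blomenhofer, A. and Lovitz, B. (2026). Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.

[Touron, 2019] Touron, A. (2019). Consistency of the maximum likelihood estimator in seasonal hidden Markov models. *Statistics and Computing*, 29(5):1055–1075.
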